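\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title{Closedness of the Admissible Set in a Time-Optimal Problem for a Chain of Integrators with a Linear State Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the system $x^{(n)}=u$, $|u|\le1$, with one linear state constraint $p(d/dt)\,x\ge-d$, $d>0$, we ask when the set of states that can be steered to the origin is closed. For $n\le4$ it is closed if and only if the polynomial $p$ has no positive root. For every $n\ge5$ this criterion fails on a nonempty open set of constraints, because of periodic motions that no admissible control can leave. On the segment joining the origin to such a motion, the Bellman function blows up logarithmically. In an explicit limiting example with $n=5$ it blows up as an iterated logarithm, and we find the exact coefficient.
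\end{abstract}

\section{Statement of the Problem}

Let $r=(x,\dot x,\dots,x^{(n-1)})$ be the state of a chain of $n$ integrators. We study the problem
\begin{equation}\label{sys}
x^{(n)}=u,\qquad |u|\le1,\qquad r(0)=r^0,\quad r(T)=0,\qquad T\to\min,
\end{equation}
with the state constraint
\begin{equation}\label{con}
h:=p(D)x+d\ge0\qquad(d>0).
\end{equation}
Here $D=d/dt$, and $p(s)=p_0+p_1s+\dots+p_{n-1}s^{n-1}$ is a nonzero real polynomial, identified with its vector of coefficients. Every half-space with the origin in its interior has the form \eqref{con}.

A trajectory with a measurable control is \emph{admissible} if $|u|\le1$ and $h\ge0$ on it. The \emph{admissible set} $\cD$ consists of the points from which an admissible trajectory reaches the origin in finite time. The least such time $V(r^0)$ is the Bellman function. Let $\cK$ be the set of points from which an admissible trajectory exists on the whole of $[0,\infty)$. We call the points of $\cK\setminus\cD$ \emph{traps}: from a trap one can move forever but can never arrive. By Lemma \ref{closure} below, $\cD$ is closed exactly when there are no traps.

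Dmitruk and Samylovskiy \cite{DS} constructed the optimal synthesis for $n=2$, $p(s)=s-k$. They observed that $\cD$ is closed for $k\le0$. For $k>0$ it is not closed, and $V$ tends to infinity near a part of its boundary. The cause is a rest point $E$ on the state boundary, which cannot be left. The same obstruction appears in any dimension when $p$ has a positive root. \emph{Is it the only one?}

We show that it is the only one for $n\le4$ (Theorem \ref{th1}), and that it is not for any $n\ge5$ (Theorems \ref{th2} and \ref{th3}). In particular, for the triple integrator with the constraint $ax+b\dot x+c\ddot x\ge-d$, proposed at the end of \cite{DS}, the set $\cD$ is closed if and only if $a+bs+cs^2$ has no positive root.

The influence of right half-plane zeros on the size of $\cD$ is studied for general linear systems in \cite{SSS}. An equality of the type $\overline{\cD}=\cK$ is proved in \cite{SM}, and a minimum-like principle for the boundary of $\cK$ is given in \cite{DL}. For chains of integrators with bounds on separate coordinates, optimal trajectories are analyzed in \cite{W1,W2,K}. A single bound of that kind corresponds to a monomial $p$ and creates no traps. To our knowledge, closedness of $\cD$ under a general constraint \eqref{con} has not been studied for $n>2$.

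We borrow two classical devices. The integral in Lemma \ref{root} is the one behind undershoot estimates for systems with a positive zero, see \cite{M}. Section 5 uses Euler splines and weighted sums of values at their extremal points, as in the theory of the Landau--Kolmogorov problem with a two-sided bound on $x$, see \cite{SC}.

\section{Description of the Admissible Set}

1) For $r=(r_0,\dots,r_{n-1})$ put
$$
P_r(\tau)=p(D)\sum_{j=0}^{n-1}r_j\frac{\tau^j}{j!},\qquad
G(\tau)=p(D)\frac{\tau^{n-1}}{(n-1)!}.
$$
Along any trajectory we have the Cauchy formula
\begin{equation}\label{cauchy}
h(t+\tau)=d+P_{r(t)}(\tau)+\int_0^\tau G(\tau-s)\,u(t+s)\,ds.
\end{equation}
Fix a smooth function $\chi:\R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. A trajectory that has reached the origin is continued by rest. The letter $C$ denotes positive constants.

\medskip
2) Let $p(s)=s^m\tilde p(s)$ with $\tilde p(0)\ne0$. Then $x^{(m)}$ solves a problem of the same form in dimension $n-m$, with its own sets $\tilde\cK$ and $\tilde\cD$. Clearly $\cK=\R^m\times\tilde\cK$.

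Also $\cD=\R^m\times\tilde\cD$. Indeed, once $x^{(m)},\dots,x^{(n-1)}$ have been brought to zero, the motion with $u=0$ is a polynomial $\pi$ of degree less than $m$. The derivatives of $\pi(t)\chi(t/T)$ of orders $m,\dots,n$ are $O(1/T)$, so for large $T$ this function is admissible and leads to the origin.

Thus, in questions about the sets $\cD$ and $\cK$, we may assume $p_0\ne0$. After the change $x\mapsto-x$ we have $p_0>0$, and we may divide \eqref{con} by $p_0$.

\begin{lemma}\label{closure}
The set $\cK$ is closed and convex, and every rest point with $h>0$ lies in its interior. Moreover, $\inter\cK\subset\cD\subset\cK$, so that $\overline\cD=\cK$. The function $V$ is bounded on compact subsets of $\inter\cK$.
\end{lemma}

\begin{proof}
Convexity and the inclusion $\cD\subset\cK$ are clear. Closedness follows from the Arzel\`a--Ascoli theorem. A rest point with $h>0$ is reached from all nearby states in unit time along Hermite interpolation polynomials, so it is interior.

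Assume $p_0=1$. Any point of $\inter\cK$ equals $\theta r(0)$, where $0<\theta<1$ and $x(t)$ is admissible on $[0,\infty)$. Consider
$$
x_1(t)=\theta\,\chi\bigl(\varepsilon\ln(1+t)\bigr)\,x(t)+\delta t^n .
$$
For small $\delta>0$ we have $\theta+n!\,\delta<1$ and $(1-\theta)d+\delta\,p(D)t^n\ge c(1+t)^n$ with some $c>0$. Further, $|x^{(j)}|\le C(1+t)^{n-j}$, and the derivative of order $i\ge1$ of the cutoff factor is $O(\varepsilon(1+t)^{-i})$. Hence the terms in which this factor is differentiated contribute $O(\varepsilon)$ to $x_1^{(n)}$ and $O(\varepsilon(1+t)^n)$ to $p(D)x_1$. So $x_1$ is admissible for small $\varepsilon$. It starts at $\theta r(0)$ and equals $\delta t^n$ for large $t$.

Put $w(s)=\chi(s)s^n+1-\chi(s)$, so that $w\ge1$ for $s\ge1$. We may assume that $\delta$ was chosen with $\delta|w^{(n)}|\le1$. Take $T$ large and replace $x_1$ for $t\ge T$ by $\delta T^nw(t/T)$. On this piece $p(D)x=\delta T^n(w+O(1/T))>0$, and it ends at the rest point $x=\delta T^n$. From there the motion $\delta T^n\chi(t/T')$ with large $T'$ leads admissibly to the origin. Thus $\inter\cK\subset\cD$.

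Finally, the sublevel sets of $V$ are convex, and a compact subset of $\inter\cK$ lies in the convex hull of finitely many points of $\inter\cK$.
\end{proof}

Consequently, \emph{no admissible trajectory issuing from a trap meets $\inter\cK$.}

\medskip
3) Two cases can be settled in every dimension.

\begin{lemma}\label{plus}
(a) Let $p_0>0$. If the control $u\equiv1$ is admissible from $r^0$ on $[0,\infty)$, then $r^0\in\cD$.

(b) If $p$ has no roots with positive real part, then $\cD$ is closed.
\end{lemma}

\begin{proof}
(a) Here $h$ is a polynomial of degree $n$ with positive leading coefficient. For large $t$ the numbers $h(t),\dots,h^{(n)}(t)$ are all positive. This remains true for states near $r(t)$, so $r(t)\in\inter\cK$.

(b) Assume $p_0=1$. Then $p$ is a product of linear and quadratic factors with nonnegative coefficients, whence $G\ge0$ on $[0,\infty)$. By \eqref{cauchy}, the control $u\equiv1$ is admissible from every point of $\cK$, and (a) applies.
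\end{proof}

The next lemma extends \cite[Lemma 1]{DS}.

\begin{lemma}\label{root}
If $p(\lambda)=0$ for some $\lambda>0$, then $\cD$ is not closed.
\end{lemma}

\begin{proof}
Assume $p_0=1$. The rest point $E=(-d,0,\dots,0)$ lies in $\cK$. On an admissible trajectory issuing from $E$, the function $x+d$ has zero initial data and polynomial growth. Therefore
$$
\int_0^\infty e^{-\lambda t}h\,dt=p(\lambda)\int_0^\infty e^{-\lambda t}(x+d)\,dt=0 .
$$
So $h\equiv0$, and the origin, where $h=d$, is never reached.
\end{proof}

4) We shall also need an upper bound for $V$.

\begin{lemma}\label{log}
If $r(t)$ is a bounded admissible trajectory on $[0,\infty)$, then $V(\theta r(0))\le1+C\ln\frac1{1-\theta}$ for $0\le\theta<1$.
\end{lemma}

\begin{proof}
Put $\omega(t)=1-\chi(t+1)$. There is $c_0>0$ such that $-c\,\omega(t-k)x(t)$ is admissible for all $c\in[0,c_0]$ and $k\ge0$. The convex combination $\bigl(\theta-(1-\theta)c\,\omega(t-k)\bigr)x(t)$ leads in unit time from $\theta r(k)$ to $\theta'r(k+1)$, where $1-\theta'=(1+c)(1-\theta)$. Repeat this with $c=c_0$, decreasing $c$ at the last step so as to get $\theta'=0$.
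\end{proof}

\section{The Maximum Principle for Trapped Trajectories}

In this section $n\ge3$ and $p_0>0$. For trajectories on the boundary of $\cD$, the Dubovitskii--Milyutin multipliers may vanish after a contact with the state boundary \cite[Remarks 2--5]{DS}. For this reason we use supporting hyperplanes of $\cK$ and choose them anew after each contact.

A \emph{normal} at $r\in\partial\cK$ is a vector $\Psi=(\psi_0,\dots,\psi_{n-1})\ne0$ such that $\la\Psi,r'-r\ra\ge0$ for all $r'\in\cK$. The separation theorem gives the following implication:
\begin{equation}\label{ray}
\la\Psi,\zeta\ra>0\ \text{ for all normals at } r
\quad\Longrightarrow\quad
r+\delta\zeta\in\inter\cK\ \text{ for all small }\delta>0.
\end{equation}
Define the \emph{moments} $m_0,\dots,m_{n-1}$ of $\Psi$ by
\begin{equation}\label{mom}
\psi_j=\sum_{i=0}^jp_{j-i}\,m_i,\qquad\text{that is,}\qquad
\la\Psi,\zeta\ra=\sum_{j=0}^{n-1}m_jP_\zeta^{(j)}(0)\quad\text{for all }\zeta .
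\end{equation}
The adjoint system is $\dot\psi_0=0$, $\dot\psi_j=-\psi_{j-1}$. Along its solutions we also have $\dot m_0=0$, $\dot m_j=-m_{j-1}$. We write $\psi=\psi_{n-1}$, so that $\frac d{dt}\la\Psi,r\ra=\psi u$.

\begin{lemma}\label{moments}
For any normal, $m_0>0$, all $m_j\ge0$, and $m_1^2\le2m_0m_2$.
\end{lemma}

\begin{proof}
If $P_\zeta\ge0$ on $[0,\infty)$, then $\cK+\zeta\subset\cK$ by \eqref{cauchy}, and so $\la\Psi,\zeta\ra\ge0$. Every polynomial of degree less than $n$ is of the form $P_\zeta$. The polynomials $\tau^j$ and $(\tau-c)^2$ give the two nonstrict inequalities.

For any values of $\dot x,\dots,x^{(n-1)}$, the control $u\equiv1$ is admissible if $x$ is large enough. Hence a nonzero linear function bounded below on $\cK$ must depend on $x$, that is, $m_0\ne0$.
\end{proof}

Let $r(t)$, $t\ge0$, be an admissible trajectory issuing from a trap. It lies in $\partial\cK$. A maximal open interval $(t',t'')\subset(0,\infty)$ on which $h>0$ will be called a \emph{gap}.

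\begin{lemma}\label{mp}
Every gap $(t',t'')$ is bounded and has the following properties.

(a) Let $\Psi(t)$ be an adjoint solution that is a normal at $r(t_0)$ for some $t_0\in(t',t'')$. Then $\Psi(t)$ is a normal at $r(t)$ for all $t\in[t_0,t'']$, and $u=\sign\psi$ a.e. on this interval.

(b) Some adjoint solution has these two properties on the whole of $[t',t'']$. All its moments at $t'$ are positive.

(c) For the solutions in (a) and (b) put $H_k=\la\Psi,r^{(k)}\ra$. On each arc of constant control, including its ends (with one-sided derivatives),
$$
H_1=0,\qquad H_2\ge0 .
$$
\end{lemma}

\begin{proof}
Let $t_0<t_1<t''$. Take any trajectory $\tilde r$ on $[t_0,t_1]$ with $|\tilde u|\le1$ and $\tilde r(t_1)\in\cK$. For small $\delta>0$ the trajectory $r+\delta(\tilde r-r)$ is admissible and ends in $\cK$, so it also starts in $\cK$. Therefore
$$
0\le\la\Psi,\tilde r-r\ra(t_0)=\la\Psi,\tilde r-r\ra(t_1)-\int_{t_0}^{t_1}\psi\,(\tilde u-u)\,dt .
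$$
The choices $\tilde u=u$ and $\tilde r(t_1)=r(t_1)$ give (a) for $t<t''$. Since $m_1\ge0$ and $\dot m_1=-m_0<0$, the gap is bounded, and (a) extends to $t''$ by continuity.

For (b), let $t_0\to t'$ and take a limit of unit normals. The moments at $t'$ are positive because $m_j(t')=\sum_{i\le j}m_{j-i}(t'')(t''-t')^i/i!$.

For (c), observe that the function $s\mapsto\la\Psi(t),r(s)\ra$ has a minimum at $s=t$.
\end{proof}

\section{The Case $n\le4$}

Suppose that $n\le4$, that $p$ has no positive root, and that a trap exists. We shall arrive at a contradiction.

By Step 2 and Lemma \ref{plus}(b), we may assume that $p_0=1$ and that $p$ has a pair of nonreal roots with positive real part. The change $x(t)\mapsto\lambda^nx(t/\lambda)$ allows us to make their modulus equal to 1. Thus $n\in\{3,4\}$ and
$$
p(s)=(1+\nu s)\,q(s),\qquad q(s)=1-2\sigma s+s^2,\qquad0<\sigma<1,\quad\nu\ge0,
$$
where $\nu=0$ if $n=3$. The highest nonzero coefficient of $p$ is positive. Hence $p_{n-1}\ge0$, and $G>0$ on some interval $(0,\kappa]$.

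Throughout this section we write $x$ for $x+d$. Then $h=p(D)x$, and the new origin is the point $E\in\cK$. So, in addition to Lemma \ref{mp}(c), we have $H_0\le0$. Fix an admissible trajectory on $[0,\infty)$ issuing from a trap.

\subsection{Analysis of the gaps}

5) There are gaps with arbitrarily large left ends. Otherwise $h\equiv0$ for large $t$, because all gaps are bounded. Since $x$ grows at most polynomially, we then have $x=ce^{-t/\nu}$ for large $t$. (For $\nu=0$ such terms are absent.)

Let $s_*$ be a root of $q$. The numbers $\int ge^{-s_*t}dt$, for nonnegative $g\in C_c^\infty(0,\infty)$, form a dense convex cone in $\mathbb C$, and so fill $\mathbb C$. Hence there is a smooth $g\ge0$ that vanishes for $t\le0$, equals 1 for large $t$, and satisfies $\int_0^\infty ge^{-s_*t}dt=0$. Let $\phi$ solve $p(D)\phi=g$ with $\phi=0$ for $t\le0$. Its Laplace transform has no poles at the roots of $q$, so $\phi=1+c'e^{-t/\nu}$ for large $t$.

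For large $t_1$ and small $\delta>0$, the trajectory $x(t)+\delta\phi(t-t_1)$ is admissible and issues from the same trap. It tends to $(\delta,0,\dots,0)\in\inter\cK$, which is impossible.

\medskip
6) Next we exclude tangency to the state boundary under the control $u=-1$.

\begin{lemma}\label{minus}
There is $t_*$ such that the following is impossible for an end $\hat t>t_*$ of a gap: $u=-1$ on the adjacent part of the gap, and the corresponding one-sided derivative $\dot h(\hat t)$ is zero.
\end{lemma}

\begin{proof}
Take $\Psi$ from Lemma \ref{mp}(b). At $\hat t$, with derivatives taken from inside the gap,
$$
h=\dot h=0,\quad\ddot h\ge0,\qquad\psi\le0,\qquad H_0\le0,\quad H_1=0,\quad H_2\ge0 .
$$

\emph{Let $\nu=0$.} Put $v=x^{(n-1)}$ and $g=x^{(n-2)}-2\sigma v$. Then $g-1=h^{(n-2)}\ge0$. With $(M_1,M_2,M_3)=(m_{n-3},m_{n-2},m_{n-1})$, formula \eqref{mom} gives
$$
\psi=M_1-2\sigma M_2+M_3,\qquad H_0=gM_2+vM_3,\qquad H_1=gM_1+vM_2-\psi .
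$$
Suppose $M_2=0$. Then $M_1=M_3=0$, which forces $n=4$ and $\hat t=t''$. In that case $\psi(t)=m_0G(t''-t)>0$ just before $t''$, contrary to $u=-1$.

So we may normalize $M_2=1$. Then $M_1+M_3<2$, whence $M_1M_3<1$, and
$$
M_3\psi=gM_1M_3+vM_3\le g(M_1M_3-1)\le M_1M_3-1 .
$$
This says that $q(M_3)\le0$, whereas $q>0$ on $\R$.

\emph{Let $\nu>0$}, so that $n=4$, and put $a=1/\nu$. Add to $\Psi$ the nonnegative multiple of $p$ that makes $\psi=0$. This leaves $H_0,H_1,m_1,m_2,m_3$ unchanged and does not decrease $H_2$ or $m_0$. Put $M_j=m_j+\nu m_{j-1}$. The equality $\psi=0$ reads $M_1+M_3=2\sigma M_2$. Since $M_1>0$, we get $M_2^2>M_1M_3$.

Because $h=\dot h=0$, the derivatives of $x$ at $\hat t$ can be written as
$$
x^{(k)}=f_k+\gamma(-a)^k\quad(0\le k\le4),\qquad f_{k+2}=2\sigma f_{k+1}-f_k .
$$
By \eqref{mom}, there is a number $B$ such that, for $k=0,1,2$,
$$
H_k=F_k+B(-a)^k,\qquad F_k=M_2f_{k+2}-M_1f_{k+3}.
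$$
From $F_0-2\sigma F_1+F_2=0$ and $H_1=0$ we find $B\,q(-a)=H_0+H_2$. Hence
$$
q(-a)F_0=(2\sigma a+a^2)H_0-H_2\le0,\qquad q(-a)F_2=(1+2\sigma a)H_2-a^2H_0\ge0 .
$$
The recurrence also gives $F_0=M_3f_3-M_2f_4$ and $F_2=M_1f_3+(M_2-2\sigma M_1)f_4$. Therefore
$$
2\sigma(M_2^2-M_1M_3)\,f_4=M_3F_2-M_1F_0\ge0 .
$$
Thus $f_4\ge0$, and $x^{(4)}=-1$ yields $\gamma\le-\nu^4$. For the function $\eta=q(D)x$ we obtain $\eta(\hat t)=\gamma q(-a)\le-\nu^4q(-a)$.

On the other hand, $\nu\dot\eta+\eta=h\ge0$ implies $\eta(t)\ge\eta(0)e^{-at}$. The two bounds are incompatible for large $\hat t$.
\end{proof}

7) Call a gap \emph{late} if $t'>\max(t_*,\kappa)$.

\begin{lemma}\label{gaps}
The late gaps form a sequence of adjacent intervals $(T_k,T_{k+1})$, $k\ge1$, each of length greater than $\kappa$. On each of them the control takes successively the values $+1,-1,+1$, and $\dot h(T_k)=0$.
\end{lemma}

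\begin{proof}
The derivative $\dot h$ is the sum of $p_{n-1}u$ and a Lipschitz function, and $p_{n-1}\ge0$. Hence, if a late gap begins with $u=-1$, then $\dot h(t'+0)=0$, since otherwise $h<0$ just before $t'$. In the same way, if a gap ends with $u=1$, then $\dot h(t''-0)=0$. By Lemma \ref{minus}, every late gap begins with $u=1$.

Suppose $u=1$ on the whole gap. Then $h$ is a polynomial of degree 3 or 4 with positive leading coefficient. It has a root at $t'$ and a multiple root at $t''$, and is positive between them. Such a polynomial is nonnegative on $[t',\infty)$, which contradicts Lemma \ref{plus}(a). So there is a first switching time $t_1\in(t',t'')$.

Take any $t_0\in(t',t_1)$ and \emph{any} normal at $r(t_0)$, and extend it by Lemma \ref{mp}(a). Then $\psi(t_1)=0$. We claim that $\psi$ has another root in $(t_1,t'']$. If not, then $\psi<0$ and $u=-1$ there. Since $H_1=0$, we have, as $\delta\to0+$,
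$$
0\le\la\Psi(t''),\,r(t''+\delta)-r(t'')\ra=\psi(t'')\int_{t''}^{t''+\delta}(u+1)\,dt+O(\delta^2).
$$
So the integral is $O(\delta^2)$, and $0\le h(t''+\delta)=\delta\,\dot h(t''-0)+O(\delta^2)$. As $\dot h(t''-0)\le0$, this gives $\dot h(t''-0)=0$, contrary to Lemma \ref{minus}.

Let $t_2$ be the first root after $t_1$. We have $\psi(t)=\psi_0\prod_{i=1}^{n-1}(t_i-t)/(n-1)!$ with $\psi_0>0$, and $\psi<0$ on $(t_1,t_2)$. For $n=4$ this implies $t_3\ge t_2$. Thus all roots of $\psi$ are real and exceed $t_0$. It follows that \emph{all components of every normal at $r(t_0)$ are positive}.

Now replace $u$ on $[t_0-\kappa,t_0]$ by $u+\delta(1-u)$, where $0<\delta<1$. By \eqref{cauchy} and the choice of $\kappa$, this does not decrease $h$ on that interval. The point $r(t_0)$ moves by $\delta\zeta$, where all components of $\zeta$ are positive unless $u=1$ a.e. on the interval. By \eqref{ray}, such a shift would bring us into $\inter\cK$ for small $\delta$. Hence $u=1$ there. Letting $t_0\to t'$, we get $u=1$ on $(t'-\kappa,t')$.

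Every late gap contains an arc with $u=-1$. So the left ends of late gaps are more than $\kappa$ apart, and by Step 5 they form an infinite sequence $T_k$. Just before $T_{k+1}$ the function $h$ is a nonzero polynomial. Therefore $T_{k+1}$ is the right end of a gap, which can only be $(T_k,T_{k+1})$. This gap ends with $u=1$, and $\psi$ has at most three roots, so there are exactly two switchings. Finally, $h$ is smooth near each $T_k$ and has a minimum there.
\end{proof}

8) This settles the case $n=3$. On the last arc of a late gap, $h=(t-t'')^2(t-\tau)/6$ with $\tau<t''$. Hence $u\equiv1$ remains admissible forever, contrary to Lemma \ref{plus}(a).

\subsection{The case $n=4$: comparison of consecutive contacts}

9) Write $r=(x,y,z,v)$ and put $A=z+p_1v+p_2$. At each $T_k$ we have
\begin{equation}\label{contact}
h=\dot h=0,\qquad\ddot h=A\ge0,\qquad h^{(3)}=v+p_1<0 .
\end{equation}
The last inequality holds because otherwise $u\equiv1$ would be admissible forever.

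Fix a late gap, and denote by $\Delta$ the increment across it. From $\Delta h=\Delta\dot h=0$ we obtain
\begin{equation}\label{lin}
\begin{aligned}
(p_1^2-p_2)\,\Delta z&=\Delta x+(p_3-p_1p_2)\,\Delta v,\\
(p_1^2-p_2)\,\Delta y&=-p_1\Delta x+(p_2^2-p_1p_3)\,\Delta v .
\end{aligned}
\end{equation}
Here $p_3-p_1p_2=2\sigma q(\nu)>0$.

By \eqref{mom}, $\la\Psi,\Delta r\ra=m_2\Delta A+m_3\Delta v$ for every $\Psi$. Lemma \ref{mp}(b), applied to this gap and to the next one, provides normals with positive moments at both ends. The expression is nonnegative for the normal at the left end and nonpositive for the normal at the right end. Therefore
\begin{equation}\label{mono}
\Delta v\le0\ \Longrightarrow\ \Delta A\ge0,\qquad\qquad\Delta v>0\ \Longrightarrow\ \Delta A<0 .
\end{equation}

10) Shift time so that $u=-1$ on $(-L,L)$, and write the gap as $(-\ell-c,\ \ell-c)$. Then $|c|<\ell-L$ and $\Delta v=2\ell-4L$. Normalize the solution of Lemma \ref{mp}(b) by $\psi_0=1$:
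$$
\psi(t)=\tfrac16(t^2-L^2)(3b-t),\qquad3b\ge\ell-c>L .
$$
Thus $\Psi(0)=(1,\ b,\ -L^2/6,\ -bL^2/2)$. Lemma \ref{moments} at $t=0$ gives
\begin{equation}\label{S}
S:=p_1^2-2p_2-b^2-L^2/3=2m_2-m_1^2\ge0 .
\end{equation}
In particular $p_1^2>2p_2$, and so $p_1^2>p_2$.

Put $v_0=v(0)$ and $N=z(0)+bv_0+L^2/2$. A direct computation gives $H_2(L+0)=N-2bL+L^2/3$. Since $H_2\ge0$ and $3b>L$,
\begin{equation}\label{N}
N>L^2/3 .
\end{equation}
The condition $H_1(0)=0$ reads $y(0)=-bN+(b^2+L^2/6)v_0$. Hence, on the whole gap,
\begin{equation}\label{y}
y(t)=N(t-b)+v_0Y(t)+R(t),\qquad Y(t)=\tfrac12(t-b)^2+\tfrac12b^2+\tfrac16L^2,
\end{equation}
where $R$ is odd and $R(t)=-\frac12L^2t-\frac16t^3+\frac13(t-L)_+^3$ for $t\ge0$. Note that $R<0$ on $(0,3L]$, and that $\ddot R=t-2L$ for $t\ge L$. In particular,
\begin{equation}\label{dz}
\Delta z=2\ell v_0-c\,\Delta v .
\end{equation}

Consider the function
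$$
I=x+\tfrac12z^2-yv-(p_1^2-2p_2)\bigl(z-\tfrac12v^2\bigr),\qquad
\dot I=\bigl(y-(p_1^2-2p_2)v\bigr)(1-u).
$$
On arcs with $u=1$, expanding the right-hand side shows that
$$
I=h+\tfrac12\ddot h^2-\dot h\,h^{(3)}+p_1p_3-\tfrac12p_2^2 .
$$
So $\Delta I=\frac12\Delta(A^2)$ by \eqref{contact}. Integrating $\dot I$ over $(-L,L)$ with the help of \eqref{y}, we get
\begin{equation}\label{energy}
\Delta(A^2)=-8L\,(bN+Sv_0).
\end{equation}

11) The next lemma says that $u$ has positive mean on every late gap. This is the property that fails in dimension five.

\begin{lemma}\label{drift}
On every late gap, $\Delta v>0$.
\end{lemma}

\begin{proof}
Suppose $\Delta v\le0$. Then $\ell\le2L$, so $|c|<\ell/2\le L$. By \eqref{mono}, $\Delta A\ge0$, and hence $\Delta(A^2)\ge0$. Now \eqref{S}, \eqref{N} and \eqref{energy} give $v_0<0$.

Put $c_+=\max(c,0)$. We first show that
\begin{equation}\label{neg}
\Delta x+c_+\Delta y<0 .
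\end{equation}
If $c\le0$, integration of \eqref{y} gives
$$
\Delta x=-2\ell N(b-|c|)+v_0\int_{-\ell-c}^{\ell-c}Y\,dt+\int_{\ell-|c|}^{\ell+|c|}R\,dt .
$$
This is negative, because $3b\ge\ell+|c|>3|c|$, $Y>0$, and $\ell+|c|<3L$. If $c>0$, the same formula \eqref{y} gives
$$
\Delta x+c\,\Delta y=-2\ell Nb+2\ell v_0\Bigl(b^2+\frac{L^2}6+\frac{\ell^2}6-\frac{c^2}2\Bigr)+\frac{c^3}3\,\Delta v .
$$
(The last term is the error of the trapezoidal rule for the cubic $R$ on $[\ell-c,\ell+c]$.) This is negative because $\ell>2c$. So \eqref{neg} holds.

Now consider $\Psi$ at the left end of the gap. The distances from that end to the roots of $\psi$ are $\alpha$, $\alpha+2L$ and $\alpha+L+3b$, where $\alpha=\ell+c-L$ satisfies $2c_+<\alpha<2L$. The component $\psi_1$ is the mean of these distances, and $\psi_2/\psi_3$ is the sum of their reciprocals, which is less than $2/\alpha$. Hence $\psi_1>c_+$, $\psi_2>0$ and $\psi_3>c\,\psi_2$. By \eqref{dz},
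$$
\psi_2\Delta z+\psi_3\Delta v=2\ell v_0\psi_2+(\psi_3-c\,\psi_2)\Delta v<0 .
$$
Since $\la\Psi,\Delta r\ra\ge0$, it follows that $\Delta x+\psi_1\Delta y>0$. Comparing with \eqref{neg}, we get $\Delta y>0$ and $\Delta x<0$.

The first equation in \eqref{lin} now gives $\Delta z<0$. Since $\Delta A=\Delta z+p_1\Delta v\ge0$, we must have $p_1<0$. But then, as $p_3\ge0$, the second equation in \eqref{lin} gives $\Delta y<0$, a contradiction.
\end{proof}

12) Let the number $k$ of the gap tend to infinity. By Lemma \ref{drift} and \eqref{contact}, the sequence $v(T_k)$ increases and is bounded above. By \eqref{mono}, the nonnegative sequence $A(T_k)$ decreases. Hence $\Delta v$, $\Delta A$, $\Delta(A^2)$ and $\Delta z=\Delta A-p_1\Delta v$ all tend to zero.

Since $2\ell>\kappa$ and $|c|<\ell$, formula \eqref{dz} gives $v_0\to0$. Also $4L=2\ell-\Delta v>\kappa/2$ for large $k$. The numbers $S$ are bounded by \eqref{S}, so \eqref{energy} implies $bN\to0$. This is impossible, because $bN>L^3/9$.

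So there are no traps. Together with Lemmas \ref{closure} and \ref{root}, this proves

\begin{theorem}\label{th1}
Let $n\le4$, $p\ne0$ and $d>0$. The following are equivalent:

(i) the set $\cD$ is closed;

(ii) every state from which the constraints can be obeyed forever can be steered admissibly to the origin in finite time;

(iii) the polynomial $p$ has no positive root.
\end{theorem}

\section{The Case $n\ge5$}

\subsection{An explicit periodic trap for $n=5$}

13) Take $n=5$, $d=11/4$, and $p=p^*$, where
\begin{equation}\label{pstar}
p^*(s)=3s^4-7s^3+16s^2-30s+24=s^2(3s^2-7s+5)+(11s^2-30s+24).
\end{equation}
Both quadratics have negative discriminants, so $p^*$ has no real roots. For this polynomial,
$$
G(\tau)=\tau^4-5\tau^3+8\tau^2-7\tau+3=(\tau-1)(\tau-3)(\tau^2-\tau+1).
$$
Let $\hat x$ be the Euler spline defined by
$$
\hat x(t)=\frac{t^5}{120}-\frac{t^3}{12}+\frac{5t}{24}\quad(|t|\le1),\qquad\hat x(t+2)=-\hat x(t).
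$$
It is of class $C^4$, since the polynomial is odd and its first and third derivatives vanish at $t=1$. It has period 4, and its control is $\hat u=\sign\cos(\pi t/2)$. Substitution into \eqref{con} gives
$$
\hat h(t)=t^2\Bigl(4+\frac23t-\frac54t^2+\frac15t^3\Bigr)\quad(|t|\le1),\qquad\hat h(t+2)=\frac{11}2-\hat h(t).
$$
The bracket lies between 1 and 5. Hence
\begin{equation}\label{hhat}
\hat h\ge t^2\ \text{ on }[-1,1],\qquad\hat h\ge1/2\ \text{ on }[1,3].
\end{equation}
Thus the trajectory $\hat r(t)$ is admissible and touches the state boundary exactly at $t\in4\mathbb Z$.

On $(0,4)$ we have $\hat u(t)=\sign G(4-t)$. By \eqref{cauchy}, any trajectory with $|u|\le1$ issuing from $\hat r(0)+\zeta$ therefore satisfies
\begin{equation}\label{force}
h(4)=P_\zeta(4)-\int_0^4|G(4-t)|\,|u-\hat u|\,dt .
\end{equation}
For $\zeta=0$, the condition $h(4)\ge0$ forces $u=\hat u$ on $(0,4)$. This returns us to $\hat r(0)$, and the argument repeats. So the periodic motion is the only admissible trajectory on $[0,\infty)$ from any of its points, and all these points are traps.

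\medskip
14) We now estimate $V(\theta\hat r(t))$ as $\theta\to1-$. The trajectory $\theta\hat r$ is admissible and periodic, so a change of $t$ alters this value by at most 4.

Take an admissible trajectory that goes from $\theta\hat r(0)$ to the origin in time $T$. Put $\varepsilon_k=\min(1,|r(4k)-\hat r(0)|)$. If $\varepsilon_k<1$, the integral in \eqref{force} for the period $[4k,4k+4]$ is at most $C\varepsilon_k$. The roots of $G$ are simple, so the set where $|G|\le\sqrt{\varepsilon_k}$ has measure $O(\sqrt{\varepsilon_k})$. Hence the integral of $|u-\hat u|$ over this period is $O(\sqrt{\varepsilon_k})$.

In all cases we obtain $\varepsilon_{k+1}\le C\sqrt{\varepsilon_k}$ with $C\ge1$, and so $\varepsilon_k\le C^2\varepsilon_0^{\,2^{-k}}$. Here $\varepsilon_0=O(1-\theta)$, while for $k=\lceil T/4\rceil$ the number $\varepsilon_k$ is a positive constant. Therefore
\begin{equation}\label{lower}
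T\ge4\log_2\ln\frac1{1-\theta}-C .
\end{equation}

15) For the opposite bound we work near the point $r_*=\hat r(1/2)$. Extend any normal at $r_*$ by Lemma \ref{mp}(a), and let $m_j\ge0$ be its moments at $t=4$. By \eqref{mom}, $\psi(4-\tau)=\sum m_jG^{(j)}(\tau)$. The switching at $t=1$ gives
$$
0=\psi(1)=14m_1+34m_2+42m_3+24m_4 .
$$
So only $m_0$ is nonzero. Up to a positive factor, the normal at $r_*$ is unique, and it is given by $\la\Psi,\zeta\ra=P_\zeta(7/2)$.

Let $Z=\{\zeta:\ \la\Psi,\zeta\ra=1,\ |\zeta|\le M\}$, where $M$ is a large constant specified below. By \eqref{ray}, compactness of $Z$ and convexity of $\cK$, there is $\varepsilon''>0$ such that $r_*+\varepsilon Z\subset\inter\cK$ for $0<\varepsilon\le\varepsilon''$.

Start at time $1/2$ from $r_*+\varepsilon\zeta$, where $\zeta\in Z$. Until time $9/2$ apply the control $\hat u$, with its switching at $t=3$ moved to $3-\delta$, where $\delta=\gamma\sqrt\varepsilon$. Let $\varepsilon$ be so small that $M\varepsilon\le\delta\le1$. By \eqref{cauchy} and the equality $G(1)=0$, the difference $w=h-\hat h$ satisfies
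$$
|w|\le C\delta\ \text{ on }[\tfrac12,3],\qquad|\dot w|\le C\delta\ \text{ on }[3,\tfrac92],\qquad w(4)\ge\varepsilon-C\delta^2,
$$
with $C$ independent of $M$ and $\gamma$. In view of \eqref{hhat}, $h>0$ on $[\frac12,3]$ for small $\varepsilon$, and on $[3,\frac92]$
$$
h(t)\ge(t-4)^2-C\delta|t-4|+\varepsilon-C\delta^2\ge\varepsilon\bigl(1-(C+C^2)\gamma^2\bigr).
$$
Fix $\gamma>0$ for which the last bracket is positive. Then the motion is admissible.

Its endpoint is $r_*+2\delta\zeta_0+O(\varepsilon)$, where $\zeta_0$ is the state of the function $x=\tau^4/24$ at $\tau=3/2$. We have $\la\Psi,\zeta_0\ra=G(5)=168$. Also $\la\Psi,-r_*\ra>0$, because $0\in\inter\cK$. Choose $M$ greater than both $|\zeta_0|/168$ and $|r_*|/\la\Psi,-r_*\ra$.

Then there is $\varepsilon'\in(0,\gamma^2/2)$ with the following property. For $\varepsilon\le\varepsilon'$, one period takes any point of $r_*+\varepsilon Z$ admissibly to a point of $r_*+\tilde\varepsilon Z$, where $\gamma\sqrt\varepsilon\le\tilde\varepsilon\le\varepsilon''$.

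The point $\theta r_*$ lies in $r_*+\varepsilon Z$ with $\varepsilon=(1-\theta)\la\Psi,-r_*\ra$. Each period replaces $\varepsilon/\gamma^2$ by at least its square root. After at most $\log_2\ln\frac1{1-\theta}+C$ periods we reach the compact set $r_*+[\varepsilon',\varepsilon'']Z\subset\inter\cK$, on which $V$ is bounded by Lemma \ref{closure}. Together with \eqref{lower}, this proves

\begin{theorem}\label{th2}
Let $n=5$, $d=11/4$, and let $p$ be the polynomial \eqref{pstar}, which has no real roots. Every point $r$ of the periodic trajectory $\hat r$ is a trap, so $\cD$ is not closed. Moreover,
$$
V(\theta r)=4\log_2\ln\frac1{1-\theta}+O(1)\qquad\text{as }\theta\to1- .
$$
\end{theorem}

\emph{Remark 1.} In terms of the Dubovitskii--Milyutin maximum principle, the unique normal at $r_*$ corresponds to a measure with a single atom at $t=4$. This multiplier fixes the control up to the contact and says nothing about it afterwards, which is the degeneracy noted in \cite[Remark 2]{DS}. Here the degeneracy recurs at every contact, and the successive multipliers together fix the control forever.

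\subsection{An open set of constraints with periodic traps}

16) Let $n\ge5$, and let $p\in\R^n$ be close to $\bar p(s)=s^{n-5}p^*(s)$. For $p=\bar p$, the function $G$ is the same as in Step 13.

Let $x_L$ be the $4L$-periodic function of zero mean with $x_L^{(n)}=\sign\cos\frac{\pi t}{2L}$. Then $x_L(t+2L)=-x_L(t)$ and $x_1^{(n-5)}=\hat x$. For $|\rho|<1$ put
$$
F=p(D)x_L,\qquad Q(\tau)=\sum_{j\ge0}\rho^j\,G(\tau+4Lj).
$$
Both $Q$ and the restriction of $F$ to $[-L,L]$ are polynomials whose coefficients depend smoothly on $(p,L,\rho)$. Consider the equations
\begin{equation}\label{ift}
Q(a)=0,\qquad Q(a+2L)=0,\qquad\dot F(a-L)=0
\end{equation}
in the unknowns $(a,L,\rho)$. For $p=\bar p$ they have the solution $(1,1,0)$.

For $p=\bar p$ we have $G'(1)=-2$, $G'(3)=14$, $G(5)=168$ and $G(7)=1032$. Also $\dot F(0)=5L^4-8L^2+3$, and $\ddot F(0)=8$ at $L=1$. The perturbation $p=\bar p-\varepsilon s^{n-1}$ subtracts $\varepsilon$ from $G$, and from $\dot F$ on $(-L,L)$. So the linearization of \eqref{ift} with respect to $\varepsilon$ is
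$$
-2a'+168\rho'=1,\qquad14a'+28L'+1032\rho'=1,\qquad8a'-4L'=1 .
$$
This system is nonsingular and gives $\rho'=43/6912>0$.

By the implicit function theorem, \eqref{ift} has a smooth solution $(a,L,\rho)$ for all $p$ near $\bar p$, and $\rho>0$ at $p=\bar p-\varepsilon s^{n-1}$ for small $\varepsilon>0$. Fix such an $\varepsilon$. For small $\delta>0$, the polynomial
$$
(s+\delta)^{n-5}\bigl(p^*(s)-\varepsilon s^4\bigr)
$$
has degree $n-1$, has no roots in $[0,\infty)$, and has $0<\rho<1$. These properties persist in a neighborhood $U$ of it, which we may take as close to $\bar p$ as we wish.

\medskip
17) Let $p\in U$ and $d>0$. For $(p,L)=(\bar p,1)$, the function $F$ attains its minimum only at $t=0$ modulo the period, and $\ddot F(0)>0$. Hence, for $p\in U$, the nearby critical point $a-L$ is a global minimum of $F$. Since $p_0\ne0$, we can put
$$
\hat x(t)=x_L(t+a-L)+\mathrm{const}
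$$
and choose the constant so that $\hat h(0)=0$. This gives an admissible periodic trajectory $\hat r$ with $\hat h(4Lj)=0$ for all integers $j$.

On $[0,4L]$ the polynomial $Q$ is $C^1$-close to the function $G$ of Step 13. So it is negative on $(a,a+2L)$ and positive outside $[a,a+2L]$. It follows that $\hat u=\sign\psi$, where
$$
\psi(t)=\sum_{j:\,4Lj>t}\rho^j\,G(4Lj-t)=\rho^k\,Q(4Lk-t)\qquad\text{for }4L(k-1)<t<4Lk .
$$

Take any admissible trajectory on $[0,\infty)$ issuing from $\hat r(0)+\zeta$. Write \eqref{cauchy} for $h-\hat h$ at the times $4Lj$, multiply by $\rho^j$, and sum. All series converge absolutely, and we get
\begin{equation}\label{sum}
\sum_{j\ge1}\rho^j\,h(4Lj)+\int_0^\infty|\psi|\,|u-\hat u|\,dt=\sum_{j\ge1}\rho^jP_\zeta(4Lj)\le C|\zeta| .
\end{equation}
For $\zeta=0$ this forces $u=\hat u$ on $[0,\infty)$.

If the trajectory goes from $\theta\hat r(0)$ to the origin in time $T$, then $h=d$ for $t\ge T$. So \eqref{sum} gives $d\,\rho^{\lceil T/4L\rceil}\le C(1-\theta)$, that is,
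$$
T\ge\frac{4L}{\ln(1/\rho)}\,\ln\frac1{1-\theta}-C .
$$
As in Step 14, this bound extends to all points of the orbit. Lemma \ref{log} gives an upper bound of the same order. We have proved

\begin{theorem}\label{th3}
For every $n\ge5$ there is a nonempty open set $U\subset\R^n$ of polynomials without roots in $[0,\infty)$ with the following property. For all $p\in U$ and $d>0$, there is a nonconstant periodic trajectory which, from each of its points $r$, is the only admissible trajectory on $[0,\infty)$. In particular, $\cD$ is not closed. For $\theta<1$ close to 1,
$$
c_1\ln\frac1{1-\theta}\le V(\theta r)\le c_2\ln\frac1{1-\theta},
$$
where the positive constants $c_1,c_2$ depend on $p$ and $d$.
\end{theorem}

\section{Conclusion}

In every dimension, a positive root of $p$ makes the admissible set nonclosed, and the absence of roots in the open right half-plane makes it closed. In the remaining case, where $p$ has roots in that half-plane but none of them is real, the answer depends on $n$. The set is always closed for $n\le4$, while for each $n\ge5$ it is nonclosed for an open set of constraints.

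We have not obtained a necessary and sufficient condition for $n\ge5$. A natural next question is whether, for $p_0\ne0$, a nonclosed admissible set always has a trapped rest point or a trapped periodic trajectory on its boundary.

\end{document}
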